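\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Task}{Task}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Sym}[1]{\Pi^{\mathrm{sym}}_{#1}}
\newcommand{\OAGF}{F_{\mathrm{OAGF}}}
\newcommand{\runin}[1]{\par\smallskip\textit{#1}---\ignorespaces}

\begin{document}

\title{An elementary proof of the exponential query advantage from a Stinespring dilation unitary and its inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Arihara, Yoshida, Isogai, Taranto and Murao on estimating the \textit{optimal average gate fidelity (OAGF)} of a $d$-dimensional channel.
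At small constant error, $O(1)$ queries to a Stinespring dilation unitary and its inverse suffice, while $\Omega(\sqrt d)$ queries are needed if only one of the two is available.
Our algorithm is built from alternating projections and measurements of the symmetric subspace.
It uses no singular value transformation, amplitude estimation, random purification or net, and it remains efficient at constant Kraus rank.
Our lower bound hides a CNOT or a SWAP gate behind random Pauli operators and replaces path-recording oracles by a moment calculation for one random unit vector.
It holds for every error below $1/10$, compared with $0.04$ in the original theorem.
\end{abstract}

\maketitle

\runin{Introduction.}
The cost of learning a property of a quantum channel depends on what the learner may do with the device that implements it.
The learner may see only the channel, may also control its environment, or may in addition be able to run the joint evolution backwards.
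These possibilities are formalized as follows.

\begin{Def}[Dilation and access models]
Let $\mathcal E$ be a channel on a system $S$ of dimension $d=2^n$.
A unitary $U$ on $S$ and a finite-dimensional environment $E$ is a Stinespring dilation unitary of $\mathcal E$ if
\begin{equation}
  \mathcal E(\rho)=\Tr_E[U(\rho\otimes\proj0_E)U^\dagger]
\end{equation}
for all $\rho$.
Forward, inverse and black-box queries apply $U$, $U^\dagger$ and $\mathcal E$, respectively.
Between queries, any operation independent of $U$ is allowed, with unlimited auxiliary memory.
Queries are counted along the most expensive branch.
\end{Def}

For states, fixed-error decision problems gain at most quadratically when copies are replaced by an arbitrary preparation unitary and its inverse~\cite{TWZ}.
For channels, Arihara \textit{et al.}~\cite{AYITM} found an intrinsic quantity, the OAGF, for which forward and inverse queries together are exponentially more powerful than any single kind of query.
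Goldin~\cite{Goldin} separated forward queries from black-box queries exponentially, using a different problem.

The proof in Ref.~\cite{AYITM} is the only one we know for the OAGF, and it draws on a large toolkit.
Its algorithm combines quantum singular value transformation (QSVT)~\cite{GSLW}, amplitude amplification and estimation~\cite{BHMT}, random purification~\cite{TWZ,GML}, sample-to-query lifting~\cite{WZ,TWZ}, a randomized spectral threshold and a random net.
Its lower bound invokes two theorems on path-recording oracles~\cite{MH}.
This raises a question:
\begin{center}
\itshape Can the full separation be proved by elementary means?
\end{center}

\runin{Main Results.}
We show that it can.
None of the tools just listed is needed, and the facts we import are textbook ones.

\begin{Task}[OAGF estimation~\cite{AYITM}]
\label{task}
Given $\epsilon\in(0,1)$, output with probability at least $2/3$ a number within $\epsilon$ of
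\begin{equation}
  \OAGF(\mathcal E)=\max_{W}\int d\phi\,
  \bra\phi W^\dagger\mathcal E(\proj\phi)W\ket\phi ,
\end{equation}
where $W$ ranges over unitaries on $S$ and $\phi$ is a Haar-random pure state.
\end{Task}

The next two theorems contain Theorems~1 and~2 of Ref.~\cite{AYITM}.
As there, the algorithm may be told an upper bound $r$ on the Kraus rank.
We put $r=\infty$ if it is not.

\begin{Thm}[Upper bound with forward and inverse queries]
\label{thm:upper}
One algorithm solves Task~\ref{task} for every channel and every dilation with $(2/\epsilon)^{O(\min\{r,1/\epsilon\})}$ queries to $U$ and $U^\dagger$.
It has the following properties.
\begin{enumerate}
\item[(i)] At fixed $\epsilon$ it makes $O(1)$ queries, whatever the dimensions of $S$ and $E$.
\item[(ii)] If $r=O(1)$, $\epsilon=1/\poly(n)$, and $U$ is a circuit with $\poly(n)$ qubits and gates, it runs in time $\poly(n)$.
\end{enumerate}
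\end{Thm}

\begin{Thm}[Lower bound with queries in one direction]
\label{thm:lower}
Let $n\ge2$ and $\epsilon<1/10$.
Suppose that an algorithm solves Task~\ref{task} for every channel of Kraus rank two and every dilation, and that it queries only $U$ or only $U^\dagger$.
Then it makes at least $\sqrt d/3$ queries.
\end{Thm}

One forward query simulates one black-box query, so the third access model is covered too.

\begin{Cor}[Lower bound with black-box queries]
For $n\ge2$ and $\epsilon<1/10$, Task~\ref{task} needs at least $\sqrt d/3$ black-box queries, even at Kraus rank two.
\end{Cor}

We outline the arguments here and give complete proofs in the Supplemental Material (SM) below.

\begin{proof}[Sketch of the algorithm for Theorem~\ref{thm:upper}]
We start, as Ref.~\cite{AYITM} does, by reducing the task to maximizing
$f(\psi)=\|\bra\psi_EU\ket0_E\|_1/d$ over pure states of the environment.
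Given copies of $\psi$, alternating two projections a random number of times produces a coin that lands heads with probability close to $f(\psi)$.

It remains to obtain many copies of a nearly optimal $\psi$.
We grow them one register at a time.
A fresh environment register is kept when a weak measurement finds it symmetric with those already stored.
The occupation numbers then follow independent birth processes, and the output with $K$ registers approximates
\begin{equation}
  \rho=e^{-T\Tr\sigma}\,\Sym K\,(I-e^{-T\sigma})^{\otimes K},
\end{equation}
where $\sigma$ describes a fresh register and $T$ is the duration.
This operator is a mixture of states $\proj\psi^{\otimes K}$, so the coins are unlikely to overestimate the maximum.
It also dominates $p\proj{\psi_*}^{\otimes K}$ for a nearly optimal $\psi_*$, with $p$ independent of all dimensions.
The best score in $O(1/p)$ rounds is therefore accurate.
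\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
The dilation first applies a Haar-random unitary to $S$.
It then couples the last qubit of $S$ to a one-qubit environment by CNOT or by SWAP.
Finally it applies a random phase and a random Pauli operator to these two qubits, chosen independently for each value $u$ of the other $n-1$ qubits.
The two gates give OAGF values at least $1/5$ apart.
The computational paths on which no $u$ repeats contribute the same positive operator to both averaged output states.
After $t$ queries these paths have weight at least $1-3t^2/d$.
\end{proof}

\runin{Discussion.}
The algorithm is simpler mainly because it never has to sample uniformly from a sharply defined subspace.
One operator inequality takes the place of the threshold, the net and the continuity estimate.
The lower bound is simpler because we never simulate the Haar-random unitary.
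We only bound the weight of collisions, one row at a time.
There is a price in a constant that the original main theorem leaves unspecified: the supplement of Ref.~\cite{AYITM} has a query bound of the same form as ours, with a much smaller constant in the exponent.

Several ingredients are borrowed.
The variational formula, the truncation to large eigenvalues, the plan of flattening the environment state and scoring random candidates, and the use of Haar-random unitaries to hide two rank-two channels come from Ref.~\cite{AYITM}.
We reprove what we use.
Our coin combines Marriott--Watrous alternating projections~\cite{MW} with the Bernoulli factory for the square root~\cite{Wastlund,MP}.
Projecting onto $\psi$ by symmetrizing with copies of $\psi$ is the method of Ji, Liu and Song~\cite{JLS}, and the symmetrization circuit is from Ref.~\cite{Barenco}.
The identity in Lemma~\ref{lem:flat} underlies the block-encoding of density matrices~\cite{LC,GSLW}.
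The birth process describes photon numbers in a linear amplifier~\cite{STT}, and we use operator domination as in the postselection technique~\cite{CKR}.

In the lower bound, the Pauli mask is the quantum one-time pad~\cite{AMTW}.
Separating paths by random phases and discarding collisions are familiar from Refs.~\cite{Zhandry,MPSY,MH,TW}.
Comparing two ensembles through a common positive component appears, for example, in Ref.~\cite{DHP}.
What we add is the sampler and its use for optimization, the CNOT--SWAP instance, and the direct collision estimate.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\renewcommand{\thesection}{S\Roman{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\def\theHequation{supp.\arabic{equation}}
\setcounter{Thm}{0}
\renewcommand{\theThm}{S\arabic{Thm}}
\def\theHThm{supp.\arabic{Thm}}

\section*{Supplemental Material.}

\section{Notation and definitions.}

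Let $\ket{\Phi^+}$ be maximally entangled between $S$ and a reference $S'$, and put
\[
  \ket\Gamma=(I_{S'}\otimes U)\ket{\Phi^+}_{S'S}\ket0_E,\qquad
  G=\Tr_{S'S}\proj\Gamma .
\]
The other marginal of $\ket\Gamma$ is the Choi state of $\mathcal E$, so the rank of $G$ is the Kraus rank.
For a unitary $W$ on $S$, define the environment vector $\ket{v_W}=\bra{\Phi^+}_{S'S}W^\dagger_S\ket\Gamma$.
Then $\|v_W\|^2$ is the entanglement fidelity of $\mathcal E$ with $W$.
The usual conversion to average gate fidelity~\cite{Nielsen} gives
\begin{equation}
\label{eq:affine}
  \OAGF(\mathcal E)=\frac{dF+1}{d+1},\qquad F:=\max_W\|v_W\|^2 .
\end{equation}
For a unit vector $\psi$ of $E$, let $A_\psi=\bra\psi_EU\ket0_E$.
This is an operator on $S$ of norm at most one, and $\braket{\psi|v_W}=\Tr(W^\dagger A_\psi)/d$.
Hence
\begin{equation}
\label{eq:variational}
  f(\psi):=\frac{\|A_\psi\|_1}{d}=\max_W|\braket{\psi|v_W}|,\qquad
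  F=\max_\psi f(\psi)^2 .
\end{equation}

To \textit{test} a projector $P$ is to measure $\{P,I-P\}$, and the test \textit{passes} on the first outcome.
A procedure \textit{prepares} a positive operator $\rho$ with $\Tr\rho\le1$ if it reports failure with probability $1-\Tr\rho$ and otherwise outputs $\rho/\Tr\rho$.
We write $\Sym k$ for the projector onto the symmetric subspace of $k$ registers.
For a uniformly random unit vector $z\in\mathbb C^m$ one has~\cite{Harrow}
\begin{equation}
\label{eq:moments}
  \E\,\proj z^{\otimes k}=\binom{m+k-1}{k}^{-1}\Sym k .
\end{equation}

\section{Query upper bound with forward and inverse access.}

Fix the parameters
\[
  L=\lceil10/\epsilon\rceil,\qquad R=\min\{r,L\},\qquad K=L^{12},\qquad
  T=4L\ln(2K),\qquad N=8(2K)^{8R}.
\]
Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue at least $1/L$.
This projector appears only in the analysis.

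\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm runs $N$ independent rounds of the following two steps.
The four lemmas it uses are proved in Sec.~\ref{sec:lemmas}.

\runin{Step 1. Growing a candidate.}
Lemma~\ref{lem:flat} prepares an operator $\sigma$ on $E$ that is a function of $G$ and satisfies $\sigma\succeq\Pi/(4L)$ and $\Tr\sigma\le2R/L$.
From this source, Lemma~\ref{lem:grow} prepares
\begin{equation}
\label{eq:rho}
  \rho=e^{-T\Tr\sigma}\,\Sym K B^{\otimes K},\qquad B=I-e^{-T\sigma},
\end{equation}
up to trace-norm error $1/(10N)$.
If it reports failure, the round scores $0$.

\runin{Step 2. Scoring the candidate.}
Split the $K$ registers into $L^6$ batches of size $L^6$, and toss the coin of Lemma~\ref{lem:coin} once on each batch.
The score is the fraction of heads.

\smallskip
Let $g\in[0,1]$ be the largest of the $N$ scores.
The output is $(dg^2+1)/(d+1)$.

\runin{Correctness.}
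We may assume that Step~1 prepares $\rho$ exactly, at a total cost of $1/10$ in success probability.
On input $\psi^{\otimes K}$ the coins are independent, and each lands heads with probability within $3/L$ of $f(\psi)$.
By Hoeffding's inequality, the score is then within $4/L$ of $f(\psi)$ except with probability $\beta=2e^{-2L^4}$.
Since $L\ge10$, we have $N\le8L^{104L}\le8e^{1.04L^4}$, and so $N\beta<0.01$.

First, the scores are not too large.
The operator $\rho$ is proportional to $(\sqrt B)^{\otimes K}\,\Sym K\,(\sqrt B)^{\otimes K}$.
By Eq.~\eqref{eq:moments}, it is a mixture of states $\proj\psi^{\otimes K}$ of total weight $\Tr\rho\le1$.
Every $\psi$ has $f(\psi)\le\sqrt F$.
Except with probability $N\beta$, we therefore have $g\le\sqrt F+4/L$, which implies $g^2\le F+8/L$.

Second, some score is large enough, in the sense that $g^2\ge F-9/L$.
This is trivial if $F\le1/L$.
Otherwise Lemma~\ref{lem:truncate} gives a unit vector $\psi_*$ in the range of $\Pi$ with $f(\psi_*)^2\ge F-1/L$.
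The bounds on $\sigma$ give $B\succeq(1-\frac1{2K})\proj{\psi_*}$ and $e^{-T\Tr\sigma}\ge(2K)^{-8R}$.
Taking the $K$th tensor power and multiplying by $\Sym K$ on both sides, we obtain
\begin{equation}
  \rho\succeq(2K)^{-8R}\Bigl(1-\frac1{2K}\Bigr)^K\proj{\psi_*}^{\otimes K}
  \succeq\frac4N\proj{\psi_*}^{\otimes K}.
\end{equation}
Each round thus scores at least $f(\psi_*)-4/L$ with probability at least $4(1-\beta)/N\ge2/N$.
Except with probability $e^{-2}$ some round does, and then $g^2\ge f(\psi_*)^2-8/L\ge F-9/L$.

Altogether $|g^2-F|\le\epsilon$ except with probability $0.1+0.01+e^{-2}<1/3$.
By Eq.~\eqref{eq:affine}, the output is at least as accurate.

\runin{Query and gate complexity.}
A round calls the source $O(NT^2K^2)$ times and tosses $L^6$ coins.
Each call or toss costs $O(L^2)$ queries.
The total is $N^2\poly(L)=L^{O(R)}$, which proves the query bound and part~(i).

Under the assumptions of part~(ii), all the parameters are $\poly(n)$.
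The only operations whose circuits are not immediate are the ordinary and weak measurements of $\Sym k$ for $k\le K+1$.
Let $\Omega$ create a uniform superposition of permutations in an ancilla, permute the $k$ registers accordingly, and undo the creation step~\cite{Barenco}.
On a symmetric input, $\Omega$ returns the ancilla to $\ket0$.
On an input orthogonal to the symmetric subspace, it leaves the ancilla orthogonal to $\ket0$.
Apply $\Omega$, rotate a flag qubit from $\ket0$ to $\sqrt{1-a}\ket0+\sqrt a\ket1$ if the ancilla is $\ket0$, apply $\Omega^\dagger$, and measure the flag.
This realizes the measurement in Eq.~\eqref{eq:weak}, and $a=1$ gives the ordinary test.
The circuit has $\poly(n)$ gates.
Compiling all gates to a sufficiently small inverse-polynomial error keeps the failure probability below $1/3$.
\end{proof}

\subsection{Supporting lemmas.}
\label{sec:lemmas}

The first lemma is the truncation argument of Ref.~\cite{AYITM}.

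\begin{Lem}[Truncation]
\label{lem:truncate}
If $F>1/L$, some unit vector $\psi_*$ in the range of $\Pi$ has $f(\psi_*)^2\ge F-1/L$.
\end{Lem}
\begin{proof}
Take $v=v_W$ with $\|v\|^2=F$.
We have $\proj v\preceq G$, because $\proj v$ is one term of the partial trace defining $G$, computed in a basis containing $W_S\ket{\Phi^+}$.
Hence $\|(I-\Pi)v\|^2\le1/L$.
For $\psi_*=\Pi v/\|\Pi v\|$, Eq.~\eqref{eq:variational} gives $f(\psi_*)^2\ge\|\Pi v\|^2\ge F-1/L$.
\end{proof}

\begin{Lem}[A nearly flat source]
\label{lem:flat}
With $O(L^2)$ queries one can prepare a function $\sigma$ of $G$ such that $\sigma\succeq\Pi/(4L)$ and $\Tr\sigma\le2R/L$.
\end{Lem}
\begin{proof}
Use two queries to put $S'SE'$ in the state $\ket\Gamma$ and a separate register $E$ in the state $G$.
Let
\[
  P=\proj\Gamma_{S'SE'}\otimes I_E,\qquad Q=I-\proj\Gamma_{S'SE}\otimes I_{E'} .
\]
Either projector can be tested with one inverse and one forward query.
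The Schmidt decomposition of $\ket\Gamma$ shows that $\bra\Gamma_{S'SE'}\ket\Gamma_{S'SE}=G$, as a map from $E'$ to $E$.
It follows that $PQP=\proj\Gamma_{S'SE'}\otimes(I-G^2)_E$.

Draw $l$ uniformly from $\{0,\dots,L-1\}$.
Test $Q$ and then $P$, a total of $l^2$ times each, and output $E$ if every test passes.
This prepares $\sigma=w(G)/L$, where
\[
  w(\lambda)=\lambda\sum_{l=0}^{L-1}(1-\lambda^2)^{2l^2}.
\]
On $[0,1]$ we have both $w(\lambda)\le L\lambda$ and $w(\lambda)\le\lambda+\lambda\int_0^\infty e^{-2\lambda^2x^2}dx\le2$.
So $\Tr w(G)\le\min\{L,2r\}\le2R$.
If $\lambda\ge1/L$, the sum has at least $1/(2\lambda)$ terms with $l\le1/(2\lambda)$.
Each of them is at least $1-2l^2\lambda^2\ge1/2$, so $w(\lambda)\ge1/4$.
\end{proof}

\begin{Lem}[Growth]
\label{lem:grow}
Let $\eta\in(0,1)$.
With $O(T^2K^2/\eta)$ calls to a source that prepares $\sigma$, one can prepare the operator $\rho$ of Eq.~\eqref{eq:rho} up to trace-norm error $\eta$.
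\end{Lem}
\begin{proof}
Start with no registers and take $M$ steps, where $h=T/M\le1/(K+1)$.
In a step that begins with $k$ stored registers, call the source, and do nothing further if it fails.
Otherwise put $a=h(k+1)$ and $b=1-\sqrt{1-a}$, and measure all $k+1$ registers with the Kraus operators
\begin{equation}
\label{eq:weak}
  M_{\mathrm{keep}}=\sqrt a\,\Sym{k+1},\qquad M_{\mathrm{drop}}=I-b\,\Sym{k+1}.
\end{equation}
Keep or discard the new register according to the outcome.
Stop and report failure if $K+1$ registers are ever stored.
At the end, output the stored registers if there are exactly $K$, and report failure otherwise.

Write $\sigma=\sum_i\sigma_i\proj i$.
For occupation numbers $\nu=(\nu_i)$ summing to $k$, let $\ket\nu$ be the normalized symmetric state with $\nu_i$ registers in $\ket i$.
Let $\nu+e_i$ denote $\nu$ with $\nu_i$ increased by one.
Then
\[
  \Sym{k+1}\ket\nu\ket i=\sqrt{x_i}\ket{\nu+e_i},\qquad
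  (I\otimes\bra i)\ket{\nu+e_i}=\sqrt{x_i}\ket\nu,\qquad
  x_i=\frac{\nu_i+1}{k+1}.
\]
On input $\ket\nu\ket i$, the first outcome leaves $\ket{\nu+e_i}$ with probability $ax_i=h(\nu_i+1)$.
For the second outcome, $(I\otimes\bra i)M_{\mathrm{drop}}\ket\nu\ket i=(1-bx_i)\ket\nu$.
Since $2b=a+b^2$ and $b\le a$, we have $(1-bx_i)^2\ge1-ax_i-a^2$, so all remaining terms have total weight at most $a^2$.
Up to trace-norm error $O(h^2K^2)$, one step therefore maps
\begin{equation}
\label{eq:step}
  \proj\nu\longmapsto\proj\nu+h\sum_i\sigma_i(\nu_i+1)\bigl(\proj{\nu+e_i}-\proj\nu\bigr).
\end{equation}

Compare this with the classical process in which each $\nu_i$ independently increases by one at rate $\sigma_i(\nu_i+1)$, identifying all totals above $K$ with failure.
The total rate with $k$ registers is at most $k+1$.
Running this process for time $h$ therefore also gives Eq.~\eqref{eq:step} up to $O(h^2K^2)$, with an absolute implied constant.
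Channels contract the trace norm, so the errors of the $M$ steps add up to $O(T^2K^2/M)$.
This is at most $\eta$ for some $M=O(T^2K^2/\eta)$.

Each coordinate of the classical process is a Yule process~\cite{Feller}.
Its equations $\dot p_j=\sigma_i\,[\,jp_{j-1}-(j+1)p_j]$, with $p_0(0)=1$, have the solution $p_j(T)=e^{-T\sigma_i}(1-e^{-T\sigma_i})^j$.
The part of the final state with $K$ registers is thus
\[
  e^{-T\Tr\sigma}\sum_{\nu:\,\sum_i\nu_i=K}\ \prod_i(1-e^{-T\sigma_i})^{\nu_i}\,\proj\nu=\rho .\qedhere
\]
\end{proof}

\begin{Lem}[A coin for the objective]
\label{lem:coin}
There is a procedure with $O(L^2)$ queries which, given $L^6$ copies of any pure state $\psi$ of $E$, outputs heads with probability within $3/L$ of $f(\psi)$.
\end{Lem}
\begin{proof}
Suppose first that we can test $\proj\psi$ exactly.
On $SE$ let
\[
  P=I\otimes\proj0,\qquad Q=U^\dagger\bigl(I\otimes(I-\proj\psi)\bigr)U,
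  \qquad\text{so that}\qquad PQP=(I-A_\psi^\dagger A_\psi)\otimes\proj0 .
\]
Start in the state $P/d$ and test $Q,P,Q,P,\dots$ in turn.
The first $j$ tests all pass with probability $\Tr[(I-A_\psi^\dagger A_\psi)^j]/d$.

Let $2J$ be the time at which a simple random walk first returns to the origin.
Then $\E\,x^J=1-\sqrt{1-x}$ for $x\in[0,1]$, and $\Pr[J>j]=\binom{2j}j4^{-j}\le j^{-1/2}$~\cite{Feller}.
Perform $J$ tests and output heads unless they all pass.
The probability of heads is exactly
\[
  1-\frac1d\,\E\Tr[(I-A_\psi^\dagger A_\psi)^J]=\frac1d\Tr\sqrt{A_\psi^\dagger A_\psi}=f(\psi).
\]
Using $\min\{J,L^2\}$ tests instead changes this by at most $1/L$.

Now replace $\proj\psi$ in $Q$ by $\Sym{k+1}$, acting on $E$ and the $k=L^6$ given copies.
This projector fixes $\psi^{\otimes(k+1)}$.
If $\chi$ is a vector whose $E$ register is orthogonal to $\psi$, it sends $\chi\otimes\psi^{\otimes k}$ to the average of $k+1$ orthogonal vectors of norm $\|\chi\|$.
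So the two versions of $Q$ differ by at most $(k+1)^{-1/2}\le L^{-3}$ on any vector of norm at most one in which the copies are in the state $\psi^{\otimes k}$.
The exact tests leave the copies in that state.
Purifying the input and telescoping over at most $L^2$ tests, we see that the unnormalized vector left when all tests pass changes by at most $1/L$.
Its squared norm changes by at most $2/L$.
\end{proof}

\section{Query lower bound with access in one direction.}

\subsection{Hard instance.}

Let $E$ be one qubit.
Write the basis states of $S$ as $\ket y=\ket{u,a}$, where $a\in\{0,1\}$ is the last qubit and $u\in[d/2]$ is called the \textit{label} of $y$.
Let $C$ be a gate on that qubit and $E$: either CNOT with target $E$, or SWAP.
Define
\begin{equation}
  U=Z\,(V\otimes I_E),\qquad Z=\sum_u\proj u\otimes Z_u,\qquad
  Z_u=e^{i\theta_u}(\tau_u\otimes\tau'_u)\,C .
\end{equation}
Here $V$ is a Haar-random unitary on $S$, each $\theta_u$ is uniform in $[0,2\pi)$, and each of $\tau_u,\tau'_u$ is uniform among the four Pauli matrices, including the identity.
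All these choices are independent and are made once, before the first query.

\begin{Prop}
\label{prop:gap}
For every value of the random choices, each of $U$ and $U^\dagger$ is a dilation of a channel of Kraus rank two.
That channel has $F\ge1/2$ if $C=\mathrm{CNOT}$, and $F\le1/4$ if $C=\mathrm{SWAP}$.
\end{Prop}
\begin{proof}
The factor $V$ or $V^\dagger$ leaves $G$ unchanged and multiplies $A_\psi$ by a unitary, so we may omit it.
Both gates are their own inverses and normalize the Pauli group, so $Z_u^\dagger$ has the same form as $Z_u$.
It remains to consider the dilation $Z$.
Up to a phase,
\[
  Z_u\ket{a}\ket0=\tau_u\ket a\otimes\tau'_u\ket a\quad(\mathrm{CNOT}),\qquad
  Z_u\ket{a}\ket0=\tau_u\ket0\otimes\tau'_u\ket a\quad(\mathrm{SWAP}).
\]
In both cases $G=I/2$, which has rank two.
For CNOT and $\ket\psi=\ket+$, the operator $\sqrt2A_\psi$ is unitary, so $f(\psi)^2=1/2$.
For SWAP, every $A_\psi$ has rank at most $d/2$ and norm at most one, so $f(\psi)\le1/2$.
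Now apply Eq.~\eqref{eq:variational}.
\end{proof}

\subsection{Collision-free paths.}

After deferring measurements and adding dummy queries, an algorithm with $t$ forward queries ends in a state
$\ket\Psi=D_tUD_{t-1}\cdots UD_0\ket0$ for fixed unitaries $D_j$.
Write $U=\sum_yU_y$ with $U_y=Z(\proj yV\otimes I_E)$, and let $V_y=\bra yV$ be the $y$th row of $V$.
For $y=(u,a)$, the operator $U_y$ depends only on $Z_u$ and $V_y$, and it is linear in each.
Moreover,
\begin{equation}
\label{eq:Uy}
  U_y^\dagger U_{y'}=0\quad(y\ne y'),\qquad \|U_y\chi\|=\|(V_y\otimes I)\chi\|\quad\text{for all }\chi .
\end{equation}
A \textit{path} $(y_1,\dots,y_k)$ contributes the vector $D_kU_{y_k}\cdots D_1U_{y_1}D_0\ket0$ to the state after $k$ queries.
It is \textit{collision-free} if its $k$ labels are distinct.
Let $\ket{\Phi_k}$ be the sum of the contributions of all collision-free paths of length $k$.

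\begin{Lem}[Common component]
\label{lem:common}
The operator $\omega=\E\proj{\Phi_t}$ does not depend on $C$, and $\omega\preceq\E\proj\Psi$.
\end{Lem}
\begin{proof}
Averaging over the phases $\theta_u$ removes the cross term of any two paths with different multisets of labels.
Hence $\E\proj\Psi=\omega+\E\proj{\Psi-\Phi_t}\succeq\omega$.
In a surviving term of $\omega$, each $Z_u$ that occurs does so once in the ket and once in the bra.
By independence, the average depends on $C$ only through $\E[Z_u\otimes\overline{Z_u}]$, or equivalently through the map $X\mapsto\E\,Z_uXZ_u^\dagger$.
This map is $X\mapsto\Tr(X)\,I/4$ for every $C$.
\end{proof}

\begin{Lem}[Collisions are rare]
\label{lem:collision}
$\Tr\omega\ge1-3t^2/d$.
\end{Lem}
\begin{proof}
We may assume $t\le d/2$, since otherwise the bound is negative.
Fix $Z$ and average over $V$ only.
For $k<t$, write $\Phi_k=\sum_Y\Phi_Y$, where $\Phi_Y$ collects the collision-free paths with $\{y_1,\dots,y_k\}=Y$.
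The vector $\Phi_Y$ is linear in each row $V_y$ with $y\in Y$ and involves no other row.

Expand $U\Phi_k=\sum_{Y,y}U_y\Phi_Y$.
Call $(Y,y)$ a \textit{collision} if the label of $y$ already occurs in $Y$.
The terms that are not collisions sum to $D_{k+1}^\dagger\Phi_{k+1}$.
Multiplying the rows of $V$ by independent phases preserves the Haar measure, so terms with different multisets of rows are orthogonal in expectation.
In particular, every collision term is orthogonal in expectation to $D_{k+1}^\dagger\Phi_{k+1}$, and to the other collision terms with the same $y$.
Terms with different $y$ are orthogonal by Eq.~\eqref{eq:Uy}.
Thus
\begin{equation}
\label{eq:loss}
  \E\|\Phi_k\|^2-\E\|\Phi_{k+1}\|^2=\sum_{\text{collisions }(Y,y)}\E\|(V_y\otimes I)\Phi_Y\|^2 .
\end{equation}
Each $Y$ has $k$ collisions with $y\notin Y$ and $k$ with $y\in Y$.
For either kind, condition on the rows in $Y\setminus\{y\}$.
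Then $V_y=\sum_{i=1}^mz_i\bra{\xi_i}$, where the $\bra{\xi_i}$ form an orthonormal basis of the orthogonal complement of those rows and $z$ is a uniformly random unit vector in $\mathbb C^m$.

If $y\notin Y$, then $m=d-k$ and $\Phi_Y$ is fixed.
Equation~\eqref{eq:moments} for one copy gives $\E\|(V_y\otimes I)\Phi_Y\|^2\le\|\Phi_Y\|^2/m$.

If $y\in Y$, then $m=d-k+1$ and $\Phi_Y=\sum_jz_j\phi_j$ for fixed vectors $\phi_j$, so that $\E\|\Phi_Y\|^2=\sum_j\|\phi_j\|^2/m$.
Equation~\eqref{eq:moments} for two copies gives $\E\proj z^{\otimes2}\preceq\frac{2}{m(m+1)}I$, and therefore
\[
  \E\|(V_y\otimes I)\Phi_Y\|^2
  =\E\Bigl\|\sum_{i,j}z_iz_j(\bra{\xi_i}\otimes I)\phi_j\Bigr\|^2
  \le\frac2{m(m+1)}\sum_{i,j}\|(\bra{\xi_i}\otimes I)\phi_j\|^2
  \le\frac2{m+1}\,\E\|\Phi_Y\|^2 .
\]

Now remove the conditioning.
By orthogonality $\sum_Y\E\|\Phi_Y\|^2=\E\|\Phi_k\|^2$, which is at most $\|\Phi_0\|^2=1$ by Eq.~\eqref{eq:loss}.
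The loss in Eq.~\eqref{eq:loss} is consequently at most $3k/(d-k)\le6k/d$.
Summing over $k<t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}.}

\begin{proof}
By Lemmas~\ref{lem:common} and~\ref{lem:collision}, the averaged final states for CNOT and for SWAP each equal the same $\omega$ plus a positive operator of trace at most $3t^2/d$.
The probability of any event thus differs by at most $3t^2/d$ between the two cases.

By Proposition~\ref{prop:gap} and Eq.~\eqref{eq:affine}, the OAGF is at least $\frac{d/2+1}{d+1}$ in the first case and at most $\frac{d/4+1}{d+1}$ in the second.
These numbers differ by $\frac d{4(d+1)}\ge\frac15>2\epsilon$.
The output of a correct algorithm therefore exceeds their midpoint with probability at least $2/3$ in the first case and at most $1/3$ in the second.
Hence $3t^2/d\ge1/3$, that is, $t\ge\sqrt d/3$.

If the algorithm makes only inverse queries, supply $U^\dagger$ as the dilation.
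Its queries are then applications of $U$, and Proposition~\ref{prop:gap} gives the same rank and the same gap, so the same bound follows.
\end{proof}

\end{document}
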